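# Shortlisting the Best Unit after Regression Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ units with responses $Y_i=f_o(X_i)+\varepsilon_i$, where $f_o$ lies in a linear model of dimension at most $p$ containing the constants. We ask how many units must be listed to include the one with the largest $\varepsilon_i$ with probability $1-\alpha\ge 1/2$. Assuming only that the errors are exchangeable and have a joint density, we show that every design admits a randomised list of length $O(p\log(1/\alpha))$, whatever $n$ and the leverages are. The proof is not constructive. For $p\ge\log^3(1/\alpha)$ this order is optimal in the worst case over designs. Ranking residuals cannot attain it: for $p\ge2$ and $\alpha\le 1/48$, such lists need length at least $p/(64\alpha)$ in the worst case, no matter how the regression function is fitted within the model. If only one unit may be named, the best guaranteed success probability lies between $c/p$ and $1/p$ for every $p$-dimensional design in general position.

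## 1 Introduction

Hospitals or service areas are often compared through a response $Y_i$ which also reflects circumstances $X_i$ outside their control. Dümbgen (2016) examines the practice of writing
$$Y_i=f_o(X_i)+\varepsilon_i,\qquad 1\le i\le n,$$
and ranking the units by their least squares residuals in place of the adjusted performances $\varepsilon_i$. For independent Gaussian errors and small leverages $H_{ii}$, his Theorem 2 gives the leading term
$$\frac{n^2H_{ii}-n}{2\sqrt3\,\pi}$$
for the mean squared rank error of unit $i$. In a model of dimension $p$, the average of this term is proportional to $n(p-1)$. Envelope methods and regression quantiles are mentioned there as alternatives.

We study how much of this distortion is unavoidable at the top of the table, where one looks for the unit to reward or to imitate. The task is to produce a short list which contains the truly best unit with high probability. It turns out that the dependence on $n$, on the leverages and on normality can all be removed, but the dependence on $p$ cannot. Moreover, an optimal list cannot always be the top segment of a ranking by residuals.

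Selecting a subset that contains the best population goes back to Gupta (1965). For later work see Horrace and Schmidt (2000), Mogstad et al. (2024) and Kim and Ramdas (2025). In that literature each unit has its own parameter, estimated from repeated observations. Here each unit is observed once, and the target is the position of the largest realised error. Chaloner and Brant (1988) study the posterior distribution of realised errors in a Gaussian model. Lei and Bickel (2021), Wen et al. (2022) and Guan (2023) treat fixed designs and exchangeable errors, as we do, but test regression coefficients. We are not aware of earlier minimax bounds for the present problem.

Section 2 shows what lists of top residuals cannot achieve. Section 3 contains the general upper bound, and Section 4 the lower bounds for arbitrary lists. The proofs are collected in Section 5.

## 2 Lists of top residuals

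**Setting.** A *design* is a linear space $V\subset\mathbb R^n$ containing the constant vectors, namely the space of all vectors $(f(X_i))_{i=1}^n$ with $f$ in the model. Vectors are viewed as functions on $\{1,\ldots,n\}$, and $H$ is the orthogonal projection onto $V$. We observe
$$Y=f_o+\varepsilon,\qquad f_o\in V,\quad \varepsilon\sim Q\in\mathcal Q,$$
where $\mathcal Q$ is the set of all exchangeable distributions on $\mathbb R^n$ with a Lebesgue density. No moments or symmetry are required. Exchangeability does exclude a systematic relation between performance and covariates, which would lead to the identifiability problems described by Dümbgen (2016).

The best unit $W:=\arg\max_i\varepsilon_i$ is unique almost surely. A *$k$-list* is a measurable, possibly randomised rule $S=S(Y)\subset\{1,\ldots,n\}$ with $|S|\le k$. It may depend on $V$. Its risk is
$$M(S,Q):=\sup_{f_o\in V}\ \mathbb P(W\notin S).$$
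We call $S$ a *residual list* if for each input $Y$ and each possible output there is an $\hat f\in V$ such that
$$Y_i-\hat f(i)\ \ge\ Y_j-\hat f(j)\qquad\text{for all } i\in S,\ j\notin S.$$
This includes least squares, regression quantiles, envelopes within the model and any other fit in $V$. Throughout, $c$ and $C$ denote positive universal constants.

**Least squares.** Consider simple linear regression with $X_i=i$ and even $n$. Let
$$\varepsilon_i=-\exp(\lambda U_i)\tag{1}$$
with independent $U_i$, uniform on $[0,1]$, and let $w$ be the worst unit. As $\lambda\to\infty$, the least squares residual of a unit $j\neq w$, divided by $|\varepsilon_w|$, tends to $H_{jw}$. This limit is strictly monotone in $j$. Given $w$, the best unit is uniform on the other $n-1$ units. Hence the $k$ largest residuals include it with probability at most $k/(n-1)+o(1)$.

**Arbitrary fits.** The next limitation applies to every way of fitting the model, even when the error distribution is known.

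**Theorem 1.** *Let $p\ge2$ and $k\ge1$ be integers.*

*(a) There is a design of dimension $p$ such that, for independent errors uniform on $[0,1]$, every residual $k$-list satisfies*
$$M(S,Q)\ \ge\ \frac{p-1}{16k+8p+8}.$$

*(b) If $6\sqrt{\log k}\le p\le k$, there is a design of dimension at most $p$ such that, for independent standard Gaussian errors, every residual $k$-list satisfies*
$$M(S,Q)\ \ge\ \frac{c\,p}{k\sqrt{\log k}}.$$

By part (a), residual lists can guarantee risk at most $\alpha\le1/48$ for all designs of dimension $p\ge2$ only if
$$k\ \ge\ \frac{p-1}{16\alpha}-\frac{p+1}2\ \ge\ \frac{p}{64\,\alpha}.$$

## 3 Short lists for arbitrary designs

Here is the main result. Its bound is exponentially better in $1/\alpha$ than any that residual lists can guarantee.

**Theorem 2.** *For every $n$, every design of dimension at most $p$ and every $\alpha\in(0,1/2]$, there is a $k$-list $S$ with*
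$$k\le C\,p\log(1/\alpha)\qquad\text{and}\qquad\sup_{Q\in\mathcal Q}M(S,Q)\le\alpha.$$

The bound holds even if the data exclude no unit with certainty. In linear regression with covariate vectors in convex position, for instance, each unit is the best one for some choice of $f_o$.

**Outline of the proof.** By a minimax theorem we may treat $Q$ as known. In each of about $\log(1/\alpha)$ rounds we draw envelopes for random subsamples from a posterior distribution, and nominate the units lying above them. A posterior draw is exchangeable with the truth, so it should favour the best unit at least half of the time.

The rounds are dependent, however, and we cannot see which of them succeeded. We therefore run a twin problem in each round. It has the same error distribution, but its solution is known to us. Conditioning the posterior on the earlier twins gives a martingale bound for their successes, and a swapping argument transfers this bound to the real problem.

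Two ingredients have precedents. Adjoining a permuted copy of the design is the device of Wen et al. (2022) and Guan (2023), related to the knockoffs of Barber and Candès (2015). The bound on the number of nominated units adapts an argument of Aden-Ali et al. (2024) for majority votes of classifiers.

**Limitations.** Theorem 2 is an existence statement. Our constant $C$ is very large, and we do not provide an efficient algorithm.

## 4 Lower bounds for arbitrary lists

In both of the following theorems the list may use knowledge of $Q$.

**Theorem 3.** *Let $\alpha\in(0,1/2]$ and $p\ge\log^3(1/\alpha)$. Let the errors be independent with density $\psi(x)=\frac{35}{32}(1-x^2)^3$ on $(-1,1)$. There is a design of dimension at most $p$ for which every $k$-list with $M(S,Q)\le\alpha$ has*
$$k\ \ge\ c\,p\log(1/\alpha).$$

In this range, the shortest length sufficient for all designs is therefore of exact order $p\log(1/\alpha)$. Some restriction on $p$ is needed, since one unit suffices when $p=1$. We do not claim that the exponent $3$ is optimal.

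**Naming a single unit.** A design of dimension $p$ is *in general position* if any $p$ rows of its $n\times p$ design matrix are linearly independent.

**Theorem 4.** *Fix a design of dimension $p$ in general position and $\delta>0$. For the errors (1) with sufficiently large $\lambda$, every $k$-list satisfies*
$$M(S,Q)\ \ge\ 1-k/p-\delta.$$

On the other hand, one may name a random member of the list in Theorem 2 with $\alpha=1/2$. Thus for every design in general position and every $n\ge p$,
$$\frac cp\ \le\ \sup_{1\text{-lists }S}\ \inf_{Q\in\mathcal Q,\ f_o\in V}\ \mathbb P(W\in S)\ \le\ \frac1p.$$

## 5 Technical arguments

A list is *invariant* if its distribution given $Y$ depends only on $(I-H)Y$. Its risk can be computed at $f_o=0$. For $Z_\tau\sim\mathcal N(0,\tau^2H)$ and $f\in V$, the total variation distance satisfies
$$d_{\rm TV}(Z_\tau+f,\,Z_\tau)\le\|f\|/\tau.\tag{2}$$
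The first lemma is the usual Hunt–Stein reduction.

**Lemma 1.** *For fixed $Q$, a lower bound on the risk of all invariant $k$-lists holds for all $k$-lists. The same is true within the class of residual $k$-lists.*

**Proof of Lemma 1.** Given $S$, put $S_\tau(Y):=S((I-H)Y+Z_\tau)$ with independent $Z_\tau$. This list is invariant, and it is a residual list if $S$ is. By (2),
$$M(S_\tau,Q)\le\mathbb P\bigl(W\notin S(\varepsilon+Z_\tau)\bigr)+\mathbb E\min(1,\|H\varepsilon\|/\tau).$$
The first term is at most $M(S,Q)$, and the second tends to zero as $\tau\to\infty$. ∎

In the proofs of Theorems 1, 3 and 4 we may thus assume that $S$ is invariant and $Y=\varepsilon$.

**Proof of Theorem 1.** Take $n_0$ ordinary units and $d$ further groups $G_1,\ldots,G_d$ of $r$ units each, so that $n=n_0+dr$. Let $V$ consist of all vectors which are constant on the ordinary units and whose mean over each group equals that constant. Then $\dim V=1+d(r-1)$.

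Let $E_l$ be the event that more than $k$ ordinary errors exceed the mean error of $G_l$. On $E_l$, one of these ordinary units is not listed. For every $\hat f\in V$, its residual exceeds the mean residual of $G_l$. So a residual list omits at least one member of $G_l$.

Permuting the errors within $G_l$ changes $\varepsilon$ by an element of $V$ and preserves the event $E_l\cap\{W\in G_l\}$. Given this event and $S$, the unit $W$ is therefore uniform on $G_l$. Consequently,
$$\mathbb P(W\notin S)\ \ge\ \sum_{l=1}^d\frac1r\,\mathbb P(E_l,\ W\in G_l)\ =\ \frac dn\,\mathbb P(E_1\mid W\in G_1).\tag{3}$$
Below we use the fact that an integer mean of a binomial distribution is also its median.

(a) Let $r=2$, $d=p-1$ and $n_0=4(k+1)$. Given $W\in G_1$ and $\varepsilon_W=z$, the other errors are independent and uniform on $[0,z]$. The mean error of $G_1$ is at most $3z/4$ with probability $1/2$. Independently, at least $k+1$ ordinary errors exceed $3z/4$ with probability at least $1/2$. Since $n=4k+2p+2$, the claim follows from (3).

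(b) Let
$$r=\bigl\lceil\sqrt{2\log(144k)}\,\bigr\rceil,\qquad d=\Bigl\lfloor\frac{p-1}{r-1}\Bigr\rfloor,\qquad n_0=8(k+2).$$
As $k\ge2$, we have $2\le r\le6\sqrt{\log k}\le p$. Hence $d\ge p/(2r)$ and $n\le18k$.

Fix $i\in G_1$. To generate $\varepsilon$ given $W=i$, draw independent Gaussian errors and exchange the largest with the $i$-th. Before the exchange, consider three events:

- the errors in $G_1\setminus\{i\}$ have a nonpositive sum;
- at least $k+2$ ordinary errors exceed $1$;
- no error exceeds $r$.

The first two are independent and have probability at least $1/2$ each, because a standard Gaussian variable exceeds $1$ with probability more than $1/8$. The third fails with probability at most $ne^{-r^2/2}\le1/8$. If all three hold, then after the exchange the mean error of $G_1$ is at most $1$, and at least $k+1$ ordinary errors exceed $1$. So the conditional probability in (3) is at least $1/8$, and the risk is at least $p/(288rk)$. ∎

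The proof of Theorem 2 uses three standard results.

* *Azuma–Hoeffding inequality.* Let $D_1,\ldots,D_T$ be adapted, with values in a fixed interval of length $d$, and with conditional means at least $\mu$ given the past. Then $\mathbb P(\sum_tD_t\le T(\mu-x))\le\exp(-2Tx^2/d^2)$ for $x>0$.
* *Vapnik–Chervonenkis bound.* Fix $y\in\mathbb R^n$ and let $\dim V\le p$. The sets $\{i:y_i\ge f(i)\}$, $f\in V$, have at most $(ej/p)^p$ different intersections with any given set of $j\ge p$ units.
* *Minimax theorem (Fan, 1953).* Let $\Phi$ be a compact convex set and $\mathcal Q$ a convex set. If $F:\Phi\times\mathcal Q\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_\Phi\sup_{\mathcal Q}F=\sup_{\mathcal Q}\min_\Phi F$.

The next lemma is a finite-population version of the bound of Aden-Ali et al. (2024) on the joint mistakes of two classifiers.

**Lemma 2.** *Let $\mathcal R$ be a family of subsets of $\{1,\ldots,m\}$ which has at most $(ej/p)^{2p}$ different intersections with any given set of size $j\ge p$. Let $(A,R)$ be a random pair such that $A$ is uniform on all subsets of $\{1,\ldots,m\}$, $R\in\mathcal R$ and $R\cap A=\emptyset$. Then*
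$$\sum_{s=1}^m\mathbb P(s\in R)^2\le46p.$$

**Proof of Lemma 2.** Relabel so that $x_s:=\mathbb P(s\in R)$ is non-increasing. For $p\le j\le m$, let $D$ run through the possible values of $R\cap\{1,\ldots,j\}$. Then
$$\mathbb E\,2^{|R\cap\{1,\ldots,j\}|}\le\sum_D2^{|D|}\,\mathbb P(A\cap D=\emptyset)=\sum_D1\le(ej/p)^{2p}.$$
Jensen's inequality gives $jx_j\le3p\log(ej/p)$. Since $\log(ex)/x$ decreases on $[1,\infty)$,
$$\sum_sx_s^2\le p+9p\int_1^\infty\frac{\log^2(ex)}{x^2}\,dx=46p.\qquad∎$$

A *block* is a finite family $B=(a_s,b_s,y_s)_{s\in A}$ of units $a_s,b_s$ and real numbers $y_s$. A pair $(f,g)\in V^2$ *covers* $B$ if $f(a_s)+g(b_s)\ge y_s$ for all $s\in A$.

For a unit $i$ and $f,f'\in V$, write $f\preceq_{i,B}f'$ if the following holds. Whenever $(f',g')$ covers $B$, there is a $g\in V$ such that $(f,g)$ covers $B$ and
$$f(i)+g(j)\le f'(i)+g'(j)\quad\text{for at least } n/2\text{ units } j.$$
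This relation and the sets derived from $V$ below are semialgebraic in their real arguments, hence Borel measurable.

**Lemma 3.** *For all $i,B,f,f'$, at least one of $f\preceq_{i,B}f'$ and $f'\preceq_{i,B}f$ holds. In particular, $\mathbb P(f\preceq_{i,B}f')\ge1/2$ if $f$ and $f'$ are independent and identically distributed.*

**Proof of Lemma 3.** Suppose the first relation fails. Then there is a cover $(f',g')$ such that every cover $(f,g)$ satisfies $f'(i)+g'(j)<f(i)+g(j)$ for more than $n/2$ units $j$. This single $g'$ verifies the second relation. ∎

**Proof of Theorem 2.** Put
$$T:=\lceil128\log(8/\alpha)\rceil,\qquad\kappa:=2^{23}pT,\qquad k:=128\kappa.$$
If $n\le k$, list all units. Otherwise let $m:=\lfloor n/(8T)\rfloor$, so that $m\ge n/(16T)$. In Steps 1–4 we fix $Q\in\mathcal Q$ and $\tau>0$, and all probabilities refer to $Y=\varepsilon\sim Q$.

*Step 1: Construction.* Draw $2mT\le n/4$ units at random without replacement, and arrange them in pairs $(a_{ts},b_{ts})$, $t\le T$, $s\le m$. We call $t$ the round. Let $N_t$ be the set of units not drawn in rounds $1,\ldots,t$, and put
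$$E:=\{W\in N_T\},\qquad\mathbb P^*:=\mathbb P(\,\cdot\mid E).$$
With independent copies $u_t,v_t,\tilde u_t,\tilde v_t$ of $Z_\tau$, define real and twin responses by
$$\begin{aligned}y_{ts}&:=(Y+u_t)(a_{ts})+v_t(b_{ts}),\\ \tilde y_{ts}&:=\tilde u_t(a_{ts})+(Y+\tilde v_t)(b_{ts}).\end{aligned}$$
For $A\subset\{1,\ldots,m\}$, these give the blocks
$$B_{tA}:=(a_{ts},b_{ts},y_{ts})_{s\in A},\qquad\tilde B_{tA}:=(a_{ts},b_{ts},\tilde y_{ts})_{s\in A}.$$
The history $h_t$ consists of the pairs, the twin responses and the vectors $\tilde u_{t'}$ of all rounds $t'<t$.

Let $K_{tA}(\cdot\mid h,B)$ be a regular conditional distribution, under $\mathbb P^*$, of $\tilde u_t$ given $(h_t,\tilde B_{tA})=(h,B)$. We fix a version defined for all $(h,B)$ and apply it to the real block.

For $f\in V$ put $\rho:=Y+u_t-f$. Let $L_{tA}(f)$ be the set of units $i$ for which some $g\in V$ satisfies
$$g(b_{ts})\ge\rho(a_{ts})\ \text{ for all } s\in A,\qquad g(j)<\rho(i)\ \text{ for at least } n/2\text{ units } j.\tag{4}$$
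Define
$$q_t(i):=2^{-m}\sum_AK_{tA}\bigl(\{f:i\in L_{tA}(f)\}\mid h_t,B_{tA}\bigr),\qquad\Gamma_t:=\sum_{i\in N_t}q_t(i)^2,$$
and
$$S_0:=\Bigl\{i\in N_T:\ \sum_{t=1}^T1_{[\Gamma_t\le\kappa]}\,q_t(i)\ge T/8\Bigr\}.$$
By the Cauchy–Schwarz inequality, each $i\in S_0$ has $\sum_t1_{[\Gamma_t\le\kappa]}q_t(i)^2\ge T/64$. Summing over $i$ gives
$$|S_0|\le64\kappa.\tag{5}$$

*Step 2: Few rounds are discarded.* We work under $\mathbb P$ and condition on $Y$, on all Gaussian vectors and on the pairs of the rounds before $t$.

Suppose $L=L_{tA}(f)$ is nonempty, and let $\ell:=\min_{i\in L}\rho(i)$. Then $L=\{i:\rho(i)\ge\ell\}$. By (4) there is a set $J=\{j:g(j)<\ell\}$ with $|J|\ge n/2$, where $g\in V$ satisfies the first condition in (4). Take the first such $J$ in a fixed enumeration and put $R:=L\times J$. If $L$ is empty, put $R:=\emptyset$.

No pair with $s\in A$ lies in $R$, since otherwise
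$$\rho(a_{ts})\ge\ell>g(b_{ts})\ge\rho(a_{ts}).$$
Moreover, $L$ has the form $\{Y\ge f'\}$ and $J$ is the complement of a set $\{0\ge g'\}$, with $f',g'\in V$. Hence these rectangles have at most $(ej/p)^{2p}$ different intersections with any $j\ge p$ of the pairs.

Given the pairs of round $t$, draw $A$ uniformly, draw $f$ from $K_{tA}(\cdot\mid h_t,B_{tA})$, and form $R$. Let $(A',R')$ be a conditionally independent copy of $(A,R)$. Lemma 2 yields
$$\mathbb E\,\#\{s:(a_{ts},b_{ts})\in R\cap R'\}\le46p.$$

Now draw one more pair $(a,b)$ of distinct units uniformly from $N_t$. The $m+1$ pairs are exchangeable. Given $(A,A')$, the rectangles $R,R'$ are generated only from the pairs with $s\in A\cup A'$. So each of the $\nu:=m-|A\cup A'|$ other pairs has the same conditional chance as $(a,b)$ of lying in $R\cap R'$. It follows that
$$\mathbb E\bigl(\nu\,1_{[(a,b)\in R\cap R']}\bigr)\le46p.$$
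Since $\nu\sim\mathrm{Bin}(m,1/4)$, Chebyshev's inequality gives $\mathbb P(\nu<m/8)\le12/m$. Thus
$$\mathbb P\bigl((a,b)\in R\cap R'\bigr)\le\frac{368p+12}m\le\frac{380p}m.\tag{6}$$

Let $w(i,j)$ be the probability that $(i,j)\in R$, given the pairs of round $t$. Each set $J$ has at least $n/2-n/4-1\ge n/8$ elements in $N_t\setminus\{i\}$. Hence
$$\sum_{j\in N_t\setminus\{i\}}w(i,j)\ge\frac n8\,q_t(i),\qquad\text{and so}\qquad\sum_{j\in N_t\setminus\{i\}}w(i,j)^2\ge\frac n{64}\,q_t(i)^2.$$
The left side of (6) is therefore at least
$$n^{-2}\,\mathbb E\sum_{i,j\in N_t,\ i\ne j}w(i,j)^2\ \ge\ \frac{\mathbb E\,\Gamma_t}{64n}.$$
This shows that $\mathbb E\,\Gamma_t\le64\cdot380\cdot16\,pT\le\kappa/16$.

By Markov's inequality, each round has $\Gamma_t\le\kappa$ with conditional probability at least $15/16$. The Azuma–Hoeffding inequality now gives
$$\mathbb P\bigl(\#\{t:\Gamma_t>\kappa\}\ge T/8\bigr)\le e^{-T/128}.\tag{7}$$

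*Step 3: The twins often succeed.* For each unit $i$ define
$$\begin{aligned}\pi_t(i)&:=2^{-m}\sum_AK_{tA}\bigl(\{f:f\preceq_{i,B_{tA}}u_t\}\mid h_t,B_{tA}\bigr),\\ \tilde\pi_t(i)&:=2^{-m}\sum_AK_{tA}\bigl(\{f:f\preceq_{i,\tilde B_{tA}}\tilde u_t\}\mid h_t,\tilde B_{tA}\bigr).\end{aligned}$$
The second quantity is a function of $h_{t+1}$. Under $\mathbb P^*$ and given $(h_t,\tilde B_{tA})$, the vector $\tilde u_t$ and a fresh draw from $K_{tA}(\cdot\mid h_t,\tilde B_{tA})$ are independent with the same distribution. By Lemma 3,
$$\mathbb E^*\bigl(\tilde\pi_t(i)\mid h_t\bigr)\ge1/2.$$
Consequently, for each fixed $i$,
$$\mathbb P^*\Bigl(\sum_t\tilde\pi_t(i)\le3T/8\Bigr)\le e^{-T/32}.$$

By exchangeability, under $\mathbb P^*$ and given $h_{T+1}$, the unit $W$ is uniform on $N_T$. Each value has conditional probability at most $4/(3n)$. Summing over $i$ gives
$$\mathbb P^*\Bigl(\sum_t\tilde\pi_t(W)\le3T/8\Bigr)\le\tfrac43e^{-T/32}.\tag{8}$$

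*Step 4: Transfer to the real problem.* Let $\mathcal G_t$ be generated by $W$, the pairs of all rounds, and the errors and Gaussian vectors belonging to the rounds before $t$.

Exchange $\varepsilon(a_{ts})$ with $\varepsilon(b_{ts})$ for all $s$, and exchange $(u_t,v_t)$ with $(\tilde u_t,\tilde v_t)$. This map preserves $\mathbb P$ and $E$, and on $E$ it fixes all generators of $\mathcal G_t$. Because $Y=\varepsilon$, it interchanges $B_{tA}$ and $\tilde B_{tA}$ for every $A$. Thus it also interchanges $\pi_t(W)$ and $\tilde\pi_t(W)$.

So $\pi_t(W)-\tilde\pi_t(W)$ has $\mathbb P^*$-conditional mean zero given $\mathcal G_t$. It is $\mathcal G_{t+1}$-measurable and lies in $[-1,1]$. Therefore
$$\mathbb P^*\Bigl(\sum_t\bigl(\pi_t(W)-\tilde\pi_t(W)\bigr)\le-T/8\Bigr)\le e^{-T/128}.\tag{9}$$

Next we show that $q_t(W)\ge\pi_t(W)$ on $E$. Let $e_*$ be the second largest error. On $E$, the pair $(u_t,v_t+e_*)$ covers $B_{tA}$. If $f\preceq_{W,B_{tA}}u_t$, there is thus a cover $(f,g)$ such that
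$$(g-v_t)(j)\le u_t(W)-f(W)+e_*<\rho(W)$$
for at least $n/2$ units $j$. The covering property says that $(g-v_t)(b_{ts})\ge\rho(a_{ts})$ for $s\in A$. So $g-v_t$ satisfies (4) with $i=W$, which means that $W\in L_{tA}(f)$.

On $E$ and outside the events in (7), (8) and (9), we conclude that
$$\sum_t1_{[\Gamma_t\le\kappa]}\,q_t(W)\ge\frac{3T}8-\frac T8-\frac T8=\frac T8.$$
Hence
$$\mathbb P(E,\ W\notin S_0)\le4e^{-T/128}\le\alpha/2.\tag{10}$$

*Step 5: Removing the dependence on $f_o$ and $Q$.* Draw $4mT$ units without replacement. Run the construction on each half of them, with separate Gaussian vectors, and let $S_1$ be the union of the two lists. The unit $W$ avoids at least one half. By (5) and (10), $S_1$ is a $k$-list with $\mathbb P(W\notin S_1(\varepsilon))\le\alpha$.

Each run uses $Y$, $u_t$ and $\tilde v_t$ only through the sums $Y+u_t$ and $Y+\tilde v_t$. By (2), changing the input by $f\in V$ changes the distribution of $S_1$ by at most $4T\|f\|/\tau$ in total variation. So the invariant list $S_1((I-H)Y)$ has risk at most
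$$\alpha+\mathbb E\min(1,\,4T\|H\varepsilon\|/\tau).$$
Letting $\tau\to\infty$ shows that, for each $Q\in\mathcal Q$, the infimum of the risk over invariant $k$-lists is at most $\alpha$.

An invariant $k$-list is a finite family $(\varphi_D)_{|D|\le k}$ of nonnegative measurable functions on $V^\perp$ with sum one. Here $V^\perp\ne\{0\}$, because $n>p$. Modulo Lebesgue null sets, these families form a convex, weak\* compact subset $\Phi$ of a finite power of $L^\infty(V^\perp)$.

For $Q\in\mathcal Q$, the measure $\mathbb P((I-H)\varepsilon\in\cdot\,,\ W\notin D)$ has a density $g_{Q,D}\in L^1(V^\perp)$. The risk equals
$$\sum_D\int_{V^\perp}\varphi_D\,g_{Q,D}.$$
It is affine in $\varphi$ and in $Q$, and weak\* continuous in $\varphi$. Since $\mathcal Q$ is convex, the minimax theorem provides a single $\varphi\in\Phi$ with risk at most $\alpha$ for all $Q\in\mathcal Q$. Finally, $k=2^{30}pT\le Cp\log(1/\alpha)$ for $\alpha\le1/2$. ∎

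**Proof of Theorem 3.** Let $r\ge r_0:=2^{16}$ and $d\ge1$ be integers, and choose a prime $q\in[r^2,2r^2]$. The units are the points of $d$ disjoint copies of the plane $\mathbb F_q^2$, so $n=dq^2$. Let $V$ be spanned by the indicators of all lines with slopes $0,\ldots,r-1$. It contains the constants and has dimension at most $drq$.

For a unit $i$, let $f_i\in V$ be the average of the indicators of the $r$ lines through $i$. It equals $1$ at $i$, equals $1/r$ on a set $N(i)$ of at most $2r^3$ other units, and vanishes elsewhere.

For $0<\delta\le1$, integration of $\psi$ gives
$$\delta^4/4\le\mathbb P(\varepsilon_1>1-\delta)\le3\delta^4.$$
Define $z_0$ by $\mathbb P(\varepsilon_1>z_0)=1/(16n)$. Since $n\ge r^4$, we have $z_0>1-2/r$.

Put $\Lambda:=\log\psi$. Then $\mathbb E\Lambda'(\varepsilon_1)=0$, and both $\mathbb E\Lambda'(\varepsilon_1)^2$ and $\mathbb E(1-|\varepsilon_1|)^{-2}$ are finite. Also $|\Lambda''(x)|\le6(1-|x|)^{-2}$.

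Let $\Omega_i$ be the set of all $x=(x_j)_{j\ne i}\in(-1,1)^{n-1}$ such that
$$\max_jx_j\le z_0,\qquad\max_{j\in N(i)}|x_j|\le1-4/r,$$
$$\Bigl|\sum_{j\in N(i)}\Lambda'(x_j)\Bigr|\le C_0r^{3/2},\qquad\sum_{j\in N(i)}(1-|x_j|)^{-2}\le C_0r^3.$$
For $x=(\varepsilon_j)_{j\neq i}$, the first condition fails with probability at most $1/16$. The second fails with probability at most $12r^3(4/r)^4\le1/16$. By the inequalities of Chebyshev and Markov, the same bound holds for each of the last two if the universal constant $C_0$ is large enough. So $\Omega_i$ has probability at least $3/4$.

Fix $t\in(-1,1)$ and $z\in(z_0,1)$, and put $\theta:=(z-t)/r$, so that $|\theta|\le2/r$. For $x\in\Omega_i$ let $x':=x+\theta1_{N(i)}$. Writing the $i$-th coordinate first, we have
$$(z,x')=(t,x)+(z-t)f_i.$$
Thus an invariant list has the same distribution at these two vectors. In $(z,x')$ the best unit is $i$, because all coordinates of $x'$ are at most $z_0$.

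For $j\in N(i)$, every point between $x_j$ and $x_j'$ has distance at least $(1-|x_j|)/2$ from $\{-1,1\}$. Taylor's formula therefore gives
$$\sum_{j\ne i}\bigl(\Lambda(x_j')-\Lambda(x_j)\bigr)\ge-|\theta|C_0r^{3/2}-12\theta^2C_0r^3\ge-50C_0r.$$
The translation $x\mapsto x'$ preserves Lebesgue measure, so
$$\mathbb P(W=i,\ i\notin S\mid\varepsilon_i=z)\ge e^{-50C_0r}\bigl(\mathbb P(i\notin S\mid\varepsilon_i=t)-1/4\bigr).$$
Integrate over $t$ and over $z>z_0$ with respect to $\psi$, and sum over $i$. If $k\le n/2$, this yields
$$\mathbb P(W\notin S)\ge\frac{e^{-50C_0r}}{16n}\Bigl(n-k-\frac n4\Bigr)\ge\frac{e^{-50C_0r}}{64}>e^{-C_1r},\tag{11}$$
where $C_1:=50C_0+5$.

Now take $r:=\lfloor\log(1/\alpha)/C_1\rfloor$. Suppose first that $r\ge r_0$. Then $rq\le2r^3\le p$, and we choose $d:=\lfloor p/(rq)\rfloor\geq 1$. This gives $\dim V\le p$ and $n\ge pr/2$. By (11), risk at most $\alpha$ forces
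$$k>\frac n2\ge\frac{pr}4\ge\frac{p\log(1/\alpha)}{8C_1}.$$

If $r<r_0$, then $\log(1/\alpha)<C_1r_0$, and we take $n=p$ and $V=\mathbb R^p$ instead. An invariant list is then independent of $W$, so risk at most $\alpha$ forces $k\ge p/2$. This proves the claim in the remaining case. ∎

**Proof of Theorem 4.** Let $D$ be the set of the $p$ best units, and let $U_*:=\max_{i\in D}U_i$. By general position, a unique $v\in V$ agrees with $\varepsilon$ on $D$. It satisfies
$$\max_j|v(j)|\le C_V\,e^{\lambda U_*},$$
where $C_V$ depends only on the design. Let $\varepsilon^0$ be obtained from $\varepsilon$ by setting its entries in $D$ to zero.

Condition on $D$ and $(\varepsilon_i)_{i\in D}$, which determine $W$ and $v$. The variables $-\varepsilon_j$, $j\notin D$, are then independent with density
$$\frac1{\lambda(1-U_*)\,x}\qquad\text{on }[e^{\lambda U_*},e^\lambda].$$
Shifting a unimodal density by $s$ changes the distribution, in total variation, by at most $|s|$ times the maximum of the density. Hence the conditional distributions of $\varepsilon-v$ and $\varepsilon^0$ have distance at most $nC_V/(\lambda(1-U_*))$.

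An invariant list has the same distribution at $\varepsilon$ and at $\varepsilon-v$. Consequently,
$$\mathbb P\bigl(W\in S(\varepsilon)\bigr)\le\mathbb P\bigl(W\in S(\varepsilon^0)\bigr)+\mathbb E\min\Bigl(1,\frac{nC_V}{\lambda(1-U_*)}\Bigr).$$
Given $\varepsilon^0$, the unit $W$ is uniform on $D$, so the first term on the right is at most $k/p$. The second term does not depend on $S$ and tends to zero as $\lambda\to\infty$. ∎
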